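# Network Size Required for Exact Leader-Following Consensus of Second-Order MASs with Unknown Sensor Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many followers are needed to track a moving leader exactly when every agent reads its own position through a sensor of unknown time-varying sensitivity. The agents are of second order, with nearly identical, unknown, time-varying forces whose slopes in position lie in $[-\mu^2,1]$ and whose curvatures are bounded. The leader has bounded motion and crosses zero transversally at least once every $h$ time units, with $\mu h$ below $\pi$ by a fixed margin. For every sensitivity error $\Delta\in(0,1)$, the least number of followers that permits locally exponential consensus lies between $c\,\mathrm e^{h/4}$ and $C(1+h)^2\mathrm e^{h/4}$. The lower bound covers all causal protocols, provided that the agents' slopes may differ by an arbitrarily small amount. The upper bound comes from a cooperative probing protocol that assumes exact zero-crossing times and delay-free communication. Its convergence can be made global if the forces have a known Lipschitz constant in time.

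## I. Introduction

Output feedback through a sensor of unknown sensitivity, $y=\theta(t)x_1$ with $|\theta-1|\le\Delta$, is well understood when the target is the origin. *Chen et al.* [2] achieved global stabilization for $\Delta$ below an explicit bound, and *Koo and Choi* [3] allowed an arbitrary known positive range of sensitivities. For multi-agent systems (MASs), *Shen et al.* [4] obtained asymptotic consensus from inaccurate measurements of the output consensus error. *Ye, Wen and Song* [1] considered the harder case in which each agent measures only its own output. They proposed a prescribed-time protocol and a bounded-gain version, both stated to give zero ultimate error when $\Delta$ is below a threshold. That threshold typically decreases with the number $N$ of followers [1, Remark 4].

A difficulty arises once the leader leaves the origin. A small tracking error can then be absorbed into the unknown sensitivities, except near the instants at which the leader crosses zero. Existing converse results do not address this situation. They concern noise and gain budgets in prescribed-time control [5], [6], a scalar plant with random observation gain [7], or the sampling period of a single uncertain plant [8]. To our knowledge, no bound is known on the number of agents that consensus requires.

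In the present work, we show that the network size determines how long a gap between crossings can be tolerated. The dependence is opposite to the one suggested in [1]: in the class considered here, a small network fails with arbitrarily precise but imperfect sensors, while a large one succeeds for any $\Delta<1$. Under Assumptions 1–3 below, the contributions are as follows:

1. If the agents may be slightly heterogeneous and $N\le c\,\mathrm e^{h/4}$, no causal protocol makes consensus even Lyapunov stable.
2. If $\mu h$ is below $\pi$ by a fixed margin and the heterogeneity is small enough, $C(1+h)^2\mathrm e^{h/4}$ followers achieve locally exponential consensus. Global convergence follows under a known Lipschitz bound in time.
3. An elementary example shows that $\mu h<\pi$ is necessary, and that the consensus claims of [1, Theorems 2 and 3] need a restriction on the leader.

Several tools are classical: probing for information [9], reading signal values from crossing times [10], hiding bump functions from finitely many linear measurements [11], Sturm comparison, and the doubled order of accuracy of functionals under orthogonal projection.

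## II. Problem formulation and preliminaries

Throughout, $|\cdot|$ is the maximum norm, and $c,C$ denote positive constants that may change from line to line. Consider a leader, indexed by $0$, and $N$ followers:

$$
\ddot q_k=f_k(t,q_k)+u_k,\qquad y_k=\theta_k(t)q_k,\qquad u_0=0. \tag{1}
$$

The unknown functions $f_k$ are piecewise continuous in $t$ and $C^2$ in $q$. Write $e_k=q_k-q_0$, $z_k=(e_k,\dot e_k)$ and $z=(z_1,\dots,z_N)$. The parameters $\mu\in[0,1]$, $M\ge2$, $\Delta\in(0,1)$ and $h>0$ are known.

**Assumption 1.** For all $k$, we have $f_k(t,q_0(t))=f_0(t,q_0(t))$ and

$$
-\mu^2\le\partial_qf_k\le1,\qquad |\partial_q^2f_k|\le M,\qquad |\partial_qf_k-\partial_qf_0|\le\epsilon .
$$

**Assumption 2.** Each $\theta_k$ is an unknown continuous function with values in $[1-\Delta,1+\Delta]$.

**Assumption 3.** The zeros $t_0<t_1<\cdots$ of $q_0$ are not known in advance. They satisfy $t_0\le h$ and $1/M\le t_{j+1}-t_j\le h$. Moreover,

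$$
|q_0|,\ |\dot q_0|,\ |\ddot q_0|\le M,\qquad |q_0(t)|\ge M^{-1}\min\{1,\ \min_j|t-t_j|\}.
$$

**Remark 1.** System (1) is a second-order case of the model in [1], with growth rate normalized to one. For growth rate $\varrho$, rescale time, so that $h$ becomes $h\sqrt\varrho$. If the growth condition of [1] is imposed for all pairs of states, it forces $f_k=f_0$, that is, $\epsilon=0$. If it is imposed along the leader's trajectory, it permits heterogeneity $\epsilon>0$.

A *scenario* is a choice of the $f_k$, the $\theta_k$ and the initial states that satisfies these assumptions. A *protocol* is a deterministic causal map from outputs to locally bounded inputs. We require that in each scenario the closed loop has a solution on $[0,\infty)$, unique on every interval $[0,t]$. This solution is called a *run*.

The lower bounds allow centralized protocols. The protocol that we construct relays finitely many messages per crossing, without delay, over any connected graph linked to the leader.

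**Definition 1.** *Exact consensus is achievable with $N$ followers* if there are a protocol and constants $\epsilon,r,\Gamma,\gamma>0$ such that every scenario with $|z(0)|\le r$ satisfies

$$
|z(t)|+|u(t)|\le\Gamma \mathrm e^{-\gamma t}|z(0)|,\qquad t\ge0. \tag{2}
$$

The least such $N\ge1$ is denoted by $N^*(h)$.

## III. Preliminary result: Information at zero crossings

At a zero of the leader, $y_k(t_j)=\theta_k(t_j)e_k(t_j)$. The following proposition, proved in Appendix A, describes how errors propagate between such instants.

**Proposition 1.** Let $a$ be measurable on $[t_*-\ell,t_*]$ with values in $[-\mu^2,1]$, where $\mu\ell\le\pi-\kappa$ and $\kappa>0$. Define $g$ by

$$
g''(s)=a(t_*-s)g(s),\qquad g(0)=0,\quad g'(0)=1 .
$$

With constants depending only on $\kappa$, for $0<s\le\ell$,

$$
cs\le g(s)\le \mathrm e^s,\qquad |g'(s)|\le\frac{Cg(s)}{\min\{1,s\}},\qquad g(s)=s+O(s^3)\ \text{ if } s\le1. \tag{3}
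$$

Every solution of $\ddot e=ae+u$ satisfies

$$
e(t_*)=g'(\ell)e(t_*-\ell)+g(\ell)\dot e(t_*-\ell)+\int_0^\ell g(s)u(t_*-s)\,ds. \tag{4}
$$

If $u=0$, then

$$
\dot e(t_*)=m\,e(t_*)-\frac{e(t_*-\ell)}{g(\ell)},\qquad m=\frac1\ell+\int_0^\ell\Big(\frac1{s^2}-\frac1{g(s)^2}\Big)ds, \tag{5}
$$

and $|m|\le1/\ell+C$.

Both negative results use the following family, with $\pi\le H\le h$:

$$
q_0(t)=\tanh\Big(\frac H\pi\sin\frac{\pi t}H\Big),\qquad f_k(t,q)=\ddot q_0(t)+a_k(t)\big(q-q_0(t)\big). \tag{6}
$$

Here $t_j=jH$. Since $|\tanh''|\le1$ and $\tanh(2/\pi)>1/2$, Assumption 3 holds with $M=2$. The errors obey $\ddot e_k=a_ke_k+u_k$.

**Theorem 1.** If $\mu h\ge\pi$, exact consensus is not achievable for any $N$, even with identical agents.

*Proof:* In (6), take $H=\pi/\mu$ and $a_k=-\mu^2$. When $z(0)=0$ and all $\theta_k=1$, estimate (2) forces $u=0$ and $y_k=q_0$.

Now let $e_1=\beta\sin\mu t$ and $\theta_1=q_0/(q_0+e_1)$, leaving the other agents unchanged. The ratio $\sin(\mu t)/q_0(t)$ extends to a continuous periodic function, so $\theta_1$ is admissible for small $\beta\ne0$. The outputs are unchanged. Hence this is a run with $u=0$, and $|z_1|$ stays bounded away from zero. ∎

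**Remark 2.** In this example the protocols of [1], started from identical observer states, also give $u=0$. Their consensus conclusions therefore fail for this leader, however small $\Delta>0$ is. The error dynamics in [1, Proposition 2] omit the term $(\theta_k-\theta_0)x_{0,1}$. This term vanishes in the simulation of [1], where the leader rests at the origin.

## IV. Main results: The number of followers

### A. Lower bound for all causal protocols

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Suppose that $\epsilon>0$ and $1\le N\le c\,\mathrm e^{h/4}$. For every protocol and every $r>0$, some scenario satisfies

$$
|z(0)|\le r,\qquad \sup_{t\ge0}|z(t)|>c\min\{\Delta,\epsilon\}.
$$

This holds even if $\theta_0\equiv1$, the leader's trajectory is known, and all $f_k$ are affine in $q$ with slopes in $[0,1]$.

*Proof:* All constants in this proof are absolute. By decreasing $c$, we may assume $h\ge4$. Use (6) with $H=h$ and $\theta_0=1$. Then $|\dot q_0|\ge1/4$ within distance one of each $t_j=jh$, and $|q_0|\ge1/2$ elsewhere.

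Let $Z=c_0\min\{\Delta,\epsilon\}$ with $c_0$ small. Suppose that every run of this form with $|z(0)|\le r$ satisfies $|z(t)|\le Z$. The same bound holds for runs on finite intervals, because their scenarios can be extended. We construct pairs of runs with equal outputs whose separation grows without bound.

***Step 1: Runs with equal outputs.*** Let $A$ be a run. Let $B$ be a trajectory with admissible slopes and initial error at most $r$, driven by the inputs of $A$. As long as $\theta_k^B=y_k^A/q_k^B$ is admissible for each $k$, $B$ is a run with the same outputs. We then call $B$ a *shadow* of $A$. This property persists in two situations.

(a) Suppose that $\theta_k^A=1$ on $[t_j+1,t_{j+1}-1]$. While $|z^B|\le2Z$ on this interval,

$$
|\theta_k^B-1|\le\frac{3Z}{1/2-2Z}\le12Z\le\Delta .
$$

At a first time with $|z^B|=2Z$, $B$ would still be a run, contradicting the bound $Z$. So a shadow remains a shadow to the end of the interval.

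(b) On $[t_j-1,t_j+1]$ we have $|\dot q_k^A|\ge1/8$. Thus $q_k^A$ has a unique zero $\tau_k$ there, and $|\tau_k-t_j|\le2Z$. Suppose that on this interval

$$
\theta_k^A=1+O(Z),\qquad e_k^B-e_k^A=b_k\sinh(t-\tau_k),\qquad b_k=O(Z).
$$

Then $q_k^B/q_k^A$ extends continuously through $\tau_k$ and equals $1+O(Z)$. So $B$ remains a shadow.

***Step 2: The induction.*** Let $I_j=[t_j-2,t_j-1]$. Define the base slope $a^*$ to be $1/2$ on these windows and $1$ elsewhere. For each $j\ge1$ we construct a run $A$ and a shadow $B$ on $[0,t_j-1]$ such that:

- on $[t_{j-1}+1,t_j-1]$, all slopes in both runs equal $a^*$, and $\theta_k^A=1$;
- on $[t_{j-1}+1,t_j-2]$, the difference $\zeta=e_1^B-e_1^A$ equals $\beta_j\sinh(t-\tau)$, where $\beta_j\ne0$ and $|\tau-t_{j-1}|\le1$.

Necessarily $|\beta_j|\le2Z$.

For $j=1$, let $A$ have zero initial errors, slopes $a^*$ and unit sensitivities. Let $B$ start instead with $\dot e_1(0)=\beta_1=\min\{r,Z\}$. The argument of (b) applies on $[0,1]$ with $\tau_k=0$, and (a) applies afterwards.

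Given the pair at stage $j$, continue $\zeta$ to $t_j$ by $\ddot\zeta=a^*\zeta$. Let $g$ and $m$ be as in Proposition 1 for $a=a^*$, $t_*=t_j$ and $\ell=2$. On $[1,2]$ we have $1\le g\le4$ and $g'\ge0$. Since $\zeta$ and $\dot\zeta$ have the same sign at $t_j-2$, formula (4) gives

$$
|\zeta(t_j)|\ge|\beta_j|\cosh(h-3). \tag{7}
$$

***Step 3: A change of slope hidden from all followers.*** Fix a nonzero $C^2$ function $\psi$ supported in $(0,1)$, with $|\psi|,|\psi''|\le1/8$. For $x\in[-1,1]^{2N}$, put

$$
\delta(s)=(2N)^{-2}\sum_{i=1}^{2N}x_i\,\psi\big(2N(s-1)-i+1\big).
$$

Using the common inputs of $A$ and $B$, impose the $N$ linear equations

$$
\int_1^2\delta(s)u_k(t_j-s)\,ds=0,\qquad k=1,\dots,N. \tag{8}
$$

At an extreme point of the resulting polytope, at least $N$ coordinates equal $\pm1$. For this choice, $|\delta|,|\delta''|\le1/8$ and $\int\delta^2\ge cN^{-4}$.

Define $a^\pm(t_j-s)=(g\pm\delta)''/(g\pm\delta)$. These slopes lie in $[1/4,3/4]$ on $I_j$, and we set them equal to $a^*$ elsewhere. Their kernels in Proposition 1 are $g\pm\delta$. The corresponding numbers $m^\pm$ satisfy

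$$
2m-m^+-m^-=\int_1^2\Big(\frac1{(g+\delta)^2}+\frac1{(g-\delta)^2}-\frac2{g^2}\Big)ds\ge6\int_1^2\frac{\delta^2}{g^4}\,ds\ge cN^{-4}. \tag{9}
$$

For $X\in\{A,B\}$, obtain $X^\pm$ by replacing all slopes on $I_j$, including $a_0$, with $a^\pm$ and keeping the inputs. By (a), these four trajectories are shadows of $A$ up to $t_j-1$.

Continue $X$ and $X^\pm$ with slope one and any common input. By (4) and (8), their positions agree at $t_j$. Hence

$$
e_k^{X^\pm}-e_k^X=\alpha_k^{X\pm}\sinh(t-t_j),\qquad t_j-1\le t\le t_{j+1}-2, \tag{10}
$$

where $\alpha_k^{X\pm}$ does not depend on the input used in the continuation. This difference solves $\ddot b=a^*b+(a^\pm-a^*)e_k^{X^\pm}$ with zero data at $t_j-2$. Therefore

$$
|\alpha_k^{X\pm}|\le C\int_{I_j}|e_k^{X^\pm}|\,dt\le CZ. \tag{11}
$$

Apply (5) to $\zeta$ and to $e_1^{B^\pm}-e_1^{A^\pm}$, which have equal values at $t_j-2$ and at $t_j$. This yields

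$$
\alpha_1^{B\pm}-\alpha_1^{A\pm}=(m^\pm-m)\zeta(t_j).
$$

Add the two identities and use (7) and (9). For some $X$ and some sign,

$$
|\alpha_1^{X\pm}|\ge c\,\mathrm e^hN^{-4}|\beta_j|. \tag{12}
$$

Fix that choice and write $\alpha_k=\alpha_k^{X\pm}$.

***Step 4: Matching the crossing times exactly.*** Let $A'$ be the run that continues $X$ with slopes $a^*$ and with sensitivities brought linearly to one on $[t_j-1,t_j]$. Let $\tau_k$ be its crossing times near $t_j$. To apply (b), we must move the zero of (10) from $t_j$ to $\tau_k$.

If $\alpha_k=0$, nothing is needed. Otherwise, write $e=e_k^{X^\pm}$ and set

$$
E_k=\int_{I_j}|e|\,dt>0,\qquad \nu_k=\frac{e}{|e|+E_k}\ \text{ on } I_j,
$$

with $\nu_k=0$ elsewhere. Then $|\nu_k|\le1$ and $\nu_ke\ge0$. Jensen's inequality gives $\int\nu_ke\ge E_k/2$.

Add $\eta\nu_k$ to follower $k$'s slope, where $|\eta|\le1/4$. The change $d$ in its error satisfies

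$$
\ddot d=(a^\pm+\eta\nu_k)d+\eta\nu_ke
$$

with zero data at $t_j-2$. The slope is nonnegative, so the impulse response from $t\in I_j$ to $\tau_k$ is at least $\tau_k-t\ge1/2$. Thus, for $\eta\neq0$,

$$
d(\tau_k)/\eta\ge E_k/4,\qquad |\dot d(\tau_k)|\le C|\eta|E_k .
$$

By (11) and continuity in $\eta$, there is an $\eta_k$ with

$$
d(\tau_k)=-\alpha_k\sinh(\tau_k-t_j),\qquad |\eta_k|\le\frac{12Z|\alpha_k|}{E_k}\le CZ\le\min\{\epsilon,1/4\}.
$$

Let $B'$ be $X^\pm$ with these adjustments, driven by the inputs of $A'$. Its slopes are admissible, and on $[t_j-1,t_{j+1}-2]$,

$$
e_k^{B'}-e_k^{A'}=b_k\sinh(t-\tau_k),\qquad b_k=\alpha_k(1+O(Z)).
$$

By (a), $B'$ has the outputs of $A$, hence those of $A'$, up to $t_j-1$. By (b) and then (a), it remains a shadow of $A'$ up to $t_{j+1}-1$.

The pair $(A',B')$ completes the induction with $\beta_{j+1}=b_1$. From (12),

$$
|\beta_{j+1}|\ge c\,\mathrm e^hN^{-4}|\beta_j| .
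$$

If $N$ is at most a sufficiently small multiple of $\mathrm e^{h/4}$, the factor is at least two. This contradicts $|\beta_j|\le2Z$. ∎

**Remark 3.** Theorem 2 extends to the model of [1] in every order $n>2$, with the growth condition imposed along the leader. Place $f_k$ in the second equation and start the remaining integrators at zero, so that $x_{k,3}$ plays the role of $u_k$. Heterogeneity is used only in Step 4. We do not claim the bound for $\epsilon=0$.

### B. Consensus by cooperative probing

By (5), a follower can infer most of its velocity error from its position error if it knows $m$. Errors grow by up to order $\mathrm e^h$ between crossings, so $m$ is needed to accuracy of order $\mathrm e^{-h}$. We show that $O(K\ln K)$ probing followers determine it to accuracy $O(K^{-4})$.

**Theorem 3.** Suppose that $\mu h\le\pi-\kappa$ with $\kappa>0$. There is a constant $C=C(M,\Delta,\kappa)$ such that exact consensus is achievable for every $N\ge C(1+h)^2\mathrm e^{h/4}$. Consequently,

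$$
c\,\mathrm e^{h/4}\le N^*(h)\le C(1+h)^2\mathrm e^{h/4}. \tag{13}
$$

*Proof:* Here $c$, $C$ and $O(\cdot)$ depend only on $M,\Delta,\kappa$. Put

$$
K=C_0\mathrm e^{h/4},\qquad \sigma=K^{-4},\qquad T_j=t_j+2\sigma,
$$

where $C_0$ is a sufficiently large constant of the same kind. Constants denoted by $C_1$ may also depend on $h$ and $K$.

Round $j\ge1$ is the interval $[T_j,T_{j+1}]$. In this round we apply Proposition 1 with

$$
a(t)=\partial_qf_0(t,q_0(t)),\qquad t_*=t_{j+1},\qquad \ell=t_{j+1}-T_j\ge1/(2M).
$$

By (3), we can fix $W\ge1$, independent of $h$ and $K$, such that $1/g(\ell)\le W/8$. Set $\|z_k\|=W|e_k|+|\dot e_k|$.

***Step 1: The protocol.*** Apply no input until $T_1$, and compute

$$
R=\max_k\big(|y_k(t_0)|+|y_k(t_1)|\big).
$$

During this time $\ddot e_k=\tilde a_ke_k$ with $\tilde a_k\in[-\mu^2,1]$. By (3), (4) and Gronwall's inequality, for initial errors of any size,

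$$
R\le C_1|z(0)|,\qquad \|z_k(T_1)\|\le C_1R. \tag{14}
$$

If $R=0$, all errors vanish and no input is ever applied. Otherwise set $P_j=(3/4)^{j-1}K^{26}C_1R$, with $C_1$ from (14).

In round $j$, the leader runs the clock

$$
\dot\chi=K\Big(1+\frac1{|y_0|+\sigma}\Big),\qquad \chi(T_j)=0,
$$

and announces each integer value. These announcements divide $[T_j,t_{j+1}]$ into *cells*, which become shorter near the next crossing. By Assumptions 2 and 3, the number of cells is at most

$$
1+CK\big(h+\ln(1/\sigma)\big)\le J
$$

for an integer $J=O(K\ln K)$.

Divide the followers into $p$ groups of at least $2J$ members, where $p$ is fixed in Step 4. The groups are *active* in cyclic order, one per round. Each cell is assigned to two new members of the active group. If the cell starts at $t'$, they apply $u=P_j$ and $u=P_j(t-t')$, respectively, during that cell.

Every follower records the first zero $\tau_k$ of $y_k$ in $[t_{j+1}-\sigma,t_{j+1}+\sigma]$ and sets $\lambda_k=t_{j+1}-\tau_k$.

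Retain the cells that end by $t_{j+1}-\sigma$. In the variable $s=t_{j+1}-t$, they partition an interval $[s_*,\ell]$. Let $G$ be affine on each retained cell and satisfy

$$
\int G(s)u_k(t_{j+1}-s)\,ds=\lambda_k
$$

for the two followers assigned to that cell. Define

$$
\hat v=\frac{s_*}{G(s_*)},\qquad \hat m=\frac1{s_*}-\int_{s_*}^{\ell}\frac{ds}{(\hat vG(s))^2},\qquad \xi_k=-\hat v\lambda_k\,(1,\hat m). \tag{15}
$$

On $[t_{j+1}+\sigma,T_{j+1}]$, each inactive follower applies $u_k=\ddot\phi_k$, where the cubic $\phi_k$ takes $(\phi_k,\dot\phi_k)$ from $0$ to $\xi_k$. This correction is skipped if a required quantity is undefined. All other inputs are zero.

***Step 2: Crossing times measure errors.*** Let $n_k\in\{0,\dots,p-1\}$ be the number of rounds until follower $k$ is active, with $n_k=0$ if it is active now. We prove by induction that

$$
\|z_k(T_j)\|\le K^{-26}(3/2)^{n_k}P_j. \tag{16}
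$$

For $j=1$ this follows from (14).

Assume (16). All errors on $[T_j,t_{j+1}+\sigma]$ are then at most $C_1P_j$, and

$$
|\ddot e_k-ae_k-u_k|\le\epsilon|e_k|+Me_k^2 .
$$

Write $\mathcal E$ for any quantity bounded by $C_1(\epsilon+P_j)P_j$. Formulas (4) and (5) hold up to such terms. After fixing $K$ and $p$, we take $\epsilon$ and $r$ so small that each $\mathcal E$ below is at most $K^{-26}P_j/4$, and the errors just bounded are less than $\sigma/M$.

Let $v=\dot q_0(t_{j+1})$, so that $1/M\le|v|\le M$. The values $q_0(t_{j+1}\pm\sigma)$ have opposite signs and modulus at least $\sigma/M$. Hence $\tau_k$ exists, and $|\lambda_k|\le M|e_k(\tau_k)|$. Expanding $q_0(\tau_k)+e_k(\tau_k)=0$ gives

$$
v\lambda_k=e_k(t_{j+1})+\mathcal E. \tag{17}
$$

The sensitivities do not appear in (17), and the unknown factor $v$ is common to all followers.

***Step 3: Accuracy of the estimates.*** On a cell $[s,s+w]$ we have $|y_0|\le2M(s+w)$. For $K\ge4M$, the clock therefore gives

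$$
w\le\min\{1,\ 4Ms+2\sigma\}/K .
$$

For large $K$ it follows that $\sigma\le s_*\le2\sigma$. Since $\dot\chi\le2K^5$, every retained cell satisfies

$$
\tfrac12K^{-5}\le w\le(4M+2)\min\{1,s\}/K. \tag{18}
$$

For an active follower, (3), (4), (16), (17) and $\mathrm e^h\le K^4$ imply

$$
v\lambda_k=\int g(s)u_k(t_{j+1}-s)\,ds+O(K^{-22}P_j).
$$

Let $\Pi$ be the cellwise $L^2$ projection onto affine functions. On each retained cell, the moments of $vG-\Pi g$ against $1$ and $t-t'$ are $O(K^{-22})$. Thus

$$
|vG-\Pi g|=O(K^{-22}w^{-2})=O(\sigma^3).
$$

By Lemma 1 in Appendix B, $\Pi g=(1+O(w^2))g$. Since $g\ge c\sigma$ on $[s_*,\ell]$, we obtain $vG=(1+O(\sigma^2))\Pi g$. On the cell adjoining $s_*$ we have $w\le\sigma$, so $\Pi g(s_*)=s_*(1+O(\sigma^2))$. Therefore

$$
\hat v=v(1+O(\sigma^2)),\qquad \hat vG=(1+O(\sigma^2))\Pi g. \tag{19}
$$

By (3) and (5),

$$
m=\frac1{s_*}-\int_{s_*}^\ell g^{-2}ds+O(\sigma),\qquad \int_{s_*}^\ell g^{-2}ds=O(1/\sigma).
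$$

Combining these estimates with (15), (19) and Lemma 1 yields

$$
\hat m=m+O(\sigma). \tag{20}
$$

***Step 4: Contraction.*** For an inactive follower, Proposition 1 gives

$$
z_k(t_{j+1})=e_k(t_{j+1})(1,m)-\big(0,\ e_k(T_j)/g(\ell)\big)+\mathcal E,
$$

where $|m|\le C$ and $|e_k(t_{j+1})|\le C\mathrm e^h\|z_k(T_j)\|+\mathcal E$. Since $|\ddot e_k-u_k|\le|e_k|$ and $|\phi_k|\le C|\xi_k|$,

$$
z_k(T_{j+1})=z_k(t_{j+1})+\xi_k+O\big(\sigma|z_k(t_{j+1})|+\sigma|\xi_k|\big).
$$

Using (17), (19) and (20), we find

$$
\|z_k(T_{j+1})\|\le\big(\tfrac18+C\sigma \mathrm e^h\big)\|z_k(T_j)\|+\mathcal E\le\tfrac14\|z_k(T_j)\|+\mathcal E,
$$

because $\sigma\mathrm e^h=C_0^{-4}$. The right side of (16) is halved in the next round for this follower, so (16) persists.

For an active follower, Gronwall's inequality gives $\|z_k(T_{j+1})\|\le C\mathrm e^hP_j$. Its counter resets to $p-1$, so (16) persists if

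$$
\tfrac34K^{-26}(3/2)^{p-1}\ge C\mathrm e^h .
$$

This holds with $p=O(\ln K)$, and the induction is complete.

Errors and inputs in round $j$ are at most $C_1P_j$, and each round lasts at most $h$. Together with (14), this proves (2). The number of followers needed is

$$
2Jp=O(K\ln^2K)=O\big((1+h)^2\mathrm e^{h/4}\big).
$$

The lower bound in (13) follows from Theorem 2. ∎

**Remark 4.** For $\mu=0$ and fixed $M,\Delta$, the supremum of the gaps that $N$ followers can tolerate is

$$
4\ln N+O(\ln\ln N),\qquad N\to\infty .
$$

The leading term does not depend on $\Delta\in(0,1)$. In contrast, for $\Delta=0$ one follower suffices for every $h$, by standard high-gain output feedback from $y_1-y_0$.

### C. Convergence from arbitrary initial states

**Theorem 4.** In the setting of Theorem 3, suppose also that $f_1(t,q)$ is Lipschitz in $t$ for $|q|\le M$, with a known constant. Then, with the same $N$ and $\epsilon$, there is a protocol that satisfies Definition 1 and drives $z$ exponentially to zero from every initial state, with bounded inputs.

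*Proof:* The preceding proof works whenever $R$ is below a known threshold, and in that case we leave the protocol unchanged. Otherwise we insert a finite start-up phase. By (14) and Assumption 3, there is a known bound $X\ge M+1$ on the states of all followers that remain uncontrolled up to $t_3+1$. Let $\omega$ be small. The constants below depend only on known quantities, including $X$, and not on $\omega$.

***Step 1: Self-location.*** Fix a smooth $\varphi$ supported in $(0,1)$, with values $1,-1,-1,1$ at $1/5,2/5,3/5,4/5$. A follower whose state at time $t'$ is bounded by $X$ applies $u_k=\ddot\phi$, where $\phi(t'+\omega s)=(X+1)\varphi(s)$. On $[t',t'+\omega]$,

$$
q_k(t)=q_k(t')+(t-t')\dot q_k(t')+\phi(t)+O(\omega^2).
$$

Its output therefore has two zeros at least $\omega/5$ apart. Interpolation at these zeros determines its state at $t'$ and at $t'+\omega$ up to $O(\omega)$. A cubic correction of duration $\omega$ then places it within $O(\omega)$ of any chosen state in $[-M,M]^2$.

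***Step 2: Measuring the force.*** During $[t_2,t_3]$, follower 1 repeatedly places itself at $(x,0)$, coasts for time $\omega^{1/2}$, and locates itself again. Its velocity is then $\omega^{1/2}f_1(t,x)+O(\omega)$.

Let $x$ cycle through a grid of mesh $\omega^{1/4}$ in $[-M,M]$. Each cycle takes time $O(\omega^{1/4})$. Nearest-sample interpolation gives a function $\hat f$ with $|\hat f-f_1|\le C_2\omega^{1/4}$ on $[t_2,t_3]\times[-M,M]$, where $C_2$ is known.

***Step 3: Locating the leader.*** Select a function $\hat q$ on $[t_2,t_3]$, with absolutely continuous derivative, such that

$$
|\hat q|\le M,\qquad \hat q(t_2)=\hat q(t_3)=0,\qquad |\ddot{\hat q}-\hat f(t,\hat q)|\le C_2\omega^{1/4}.
$$

One exists, since $q_0$ qualifies. The difference $b=\hat q-q_0$ vanishes at both endpoints and satisfies $\ddot b=\tilde ab+O(\omega^{1/4})$ with $\tilde a\in[-\mu^2,1]$. Subtracting the forced response with zero initial data and applying (5) gives $\dot b(t_3)=O(\omega^{1/4})$.

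Within time $O(\omega^{1/2})$ after $t_3$, all followers place themselves at $(0,\dot{\hat q}(t_3))$. Then $|z|=O(\omega^{1/4})$, which is at most $r$ for small $\omega$. Restarting the protocol of Theorem 3 completes the proof. ∎

## V. Example

Consider the single-link manipulators of [1], taken identical and undamped, under a common unknown torque $\tau_0$:

$$
J_0\ddot q_k+m_0g_0l_0\sin q_k=\tau_0(t)+u_k .
$$

Here $\varrho=m_0g_0l_0/J_0$, and $\mu=1$ after normalization. The leader's parameters in [1] are $J_0=8.5$, $m_0=1.3$, $l_0=1$ and $g_0=9.8$, which give $\pi/\sqrt\varrho\approx2.57$ s.

Suppose that the leader satisfies Assumption 3 and passes through $q=0$ at least every $2.5$ s. By Theorem 3, a sufficiently large group achieves locally exponential consensus even for $\Delta=0.99$. If $\tau_0$ has a known Lipschitz constant, Theorem 4 makes the convergence global. This is an analytical illustration, and no simulation is reported.

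## VI. Conclusions

For nearly identical second-order agents under Assumptions 1–3, with $\mu h$ below $\pi$ by a fixed margin, exact consensus requires $\mathrm e^{(1/4+o(1))h}$ followers as $h\to\infty$, for every fixed $\Delta\in(0,1)$. The exponent has the same source in both bounds. Measurements by $N$ followers leave an uncertainty of order $N^{-2}$ in the kernel $g$, and its effect on the velocity is of second order.

The construction establishes a limit and is not a tuned design. It uses exact timing, and its tolerances $\epsilon$ and $r$ shrink rapidly with $h$. The polynomial gap in (13), the lower bound for exactly identical agents, and matching upper bounds for general lower-triangular systems remain open.

## Appendix

### A. Proof of Proposition 1

Sturm comparison gives

$$
\frac{\sin\mu s}{\mu}\le g(s)\le\sinh s,\qquad \mu\cot\mu s\le\frac{g'(s)}{g(s)}\le\coth s,
$$

where the lower bounds read $s$ and $1/s$ if $\mu=0$. These imply (3). With $s=t_*-t$,

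$$
\frac d{dt}\big(g(s)\dot e+g'(s)e\big)=g(s)u,
$$

and integration gives (4).

If $u=0$, put $E(s)=e(t_*-s)$. The same identity gives $(E/g)'=-E(0)/g^2$. Hence

$$
\frac{E(s)}{g(s)}=\frac{E(\ell)}{g(\ell)}+E(0)\int_s^\ell g^{-2}.
$$

The left side equals $E(0)/s-\dot e(t_*)+O(s)$. Subtracting $E(0)/s$ and letting $s\to0$ proves (5). By (3), the integrand in (5) is $O(\min\{1,s^{-2}\})$, which gives the bound on $m$. ∎

### B. A fourth-order projection estimate

**Lemma 1.** Let $g$ be as in Proposition 1, and partition $[s_*,\ell]$ into cells satisfying the upper bound in (18). If $K$ is large in terms of $M$ and $\kappa$, then $\Pi g=(1+O(w^2))g$ on each cell, and

$$
\int_{s_*}^\ell\big((\Pi g)^{-2}-g^{-2}\big)ds=O(K^{-4}).
$$

*Proof:* Fix a cell $[s,s+w]$ and put $\bar s=\min\{1,s\}$. By (3), $g$ varies on the cell by at most a factor of two. The projection $\Pi$ reproduces affine functions and is bounded in the supremum norm by an absolute constant. Since $|g''|\le g$, the remainder $\tilde g=g-\Pi g$ is $O(w^2g)$. Thus

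$$
(\Pi g)^{-2}-g^{-2}=2g^{-3}\tilde g+O(w^4g^{-2}).
$$

By (3), $|(g^{-3})''|\le Cg^{-3}\bar s^{-2}$, so $g^{-3}$ differs from an affine function by $O(w^2g^{-3}\bar s^{-2})$. Since $\tilde g$ is orthogonal to affine functions, the cell contributes at most

$$
Cw^5\bar s^{-2}g(s)^{-2}\le CK^{-4}w\min\{1,s^{-2}\}.
$$

The sum of $w\min\{1,s^{-2}\}$ over all cells is bounded independently of $\ell$. ∎
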